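# Spontaneous recall in a multi-layered perceptron model : when a residual overlap becomes the main one

Claude

*Autonomous unpublished manuscript*

**Résumé.** — Nous étudions le perceptron de Domany, Meir et Kinzel, avec $N$ neurones et $M$ motifs par couche, pour une entrée indépendante des motifs. Si la température est inférieure à 1, si $M=o(N)$ et si $M$ est au moins d'ordre $\sqrt{N\ln N}$, le réseau finit, avec grande probabilité, par restituer un seul motif. Nous déterminons à quelle profondeur.

**Abstract.** — We feed the Domany-Meir-Kinzel perceptron, with $N$ neurons and $M$ patterns per layer, an input independent of the patterns. Let the temperature be below 1, let $M=o(N)$, and let $M$ be at least of order $\sqrt{N\ln N}$. We prove that, with high probability, one residual overlap eventually becomes macroscopic and a single pattern is recalled. At zero temperature the necessary depth has a sharp transition at $M=\sqrt{8N\ln N/3\pi}$. It is of order $N/M$ below this value and equals $\exp[(3\pi/16+o(1))M^2/N]$ above it.

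**1.** The feed-forward network of Domany, Meir and Kinzel [1] (DMK-model) stores $M$ random patterns on each of its layers of $N$ spins. For $M/N\to\alpha$ and a fixed number of layers it was solved in [2, 3]. Patrick and Zagrebnov [4] gave a probabilistic derivation. They also added a recursion for the *residual overlaps*, the overlaps of order $N^{-1/2}$ with the patterns that are not being retrieved. This recursion is linear and has a Gaussian source. According to it, an input independent of all patterns produces Gaussian noise on every layer and nothing else.

We ask *how long the residual overlaps remain residual*. At small load the linear recursion contracts only weakly. It then competes with a cubic term which is invisible in the limit taken in [4]. The two terms form a barrier, and the $M$ residual overlaps race to cross it. In the range (7) below we find the duration of this race and prove that it has a single winner. As a consequence, the limits of infinite width and infinite depth describe different behaviour already at depth $e^{O(\alpha^2N)}$, for every small fixed $\alpha>0$.

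A barrier of the same shape was found formally by Rattray [5] for an on-line learning rule with one distinguished direction. We compare with this and later work in section 13.

**2.** Let $\xi_i^p(t)=\pm1$, with $i\le N$, $p\le M$, $t\ge1$, be independent symmetric signs. The input $S(1)\in\{-1,1\}^N$ is independent of them. Given the patterns and the preceding layers, the spins of layer $t+1$ are independent, and

$$\Pr\{S_i(t+1)=\pm1\}=\tfrac12\Big[1\pm g\Big(\sum_jJ_{ij}(t+1)S_j(t)\Big)\Big],\qquad J_{ij}(t+1)=\frac1N\sum_p\xi_i^p(t+1)\xi_j^p(t).\tag1$$

Here $g(x)=\tanh(x/\theta)$ at temperature $\theta>0$. At $\theta=0$ we take $g=\operatorname{sign}$, with $g(0)=0$. Probabilities refer to the patterns and the thermal noise together. The overlaps and residual overlaps are

$$m_p(t)=\frac1N\sum_i\xi_i^p(t)S_i(t),\qquad r_p(t)=\sqrt N\,m_p(t).\tag2$$

We write $|\cdot|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms on $\mathbb R^M$, $e_q$ for the basis vectors, and $Z$ for a standard Gaussian variable.

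Put $\nu(u)=\theta u/\sinh(\pi\theta u/2)$, and $\nu=2/\pi$ at $\theta=0$. Then

$$g(x)=\int_0^\infty\frac{\sin ux}{u}\,\nu(u)\,du,\qquad a(v):=\frac{E\,Zg(\sqrt vZ)}{\sqrt v}=\int_0^\infty e^{-vu^2/2}\nu(u)\,du.\tag3$$

In the absence of a main overlap, the recursion of [4] reads

$$r_p(t+1)=N(0,1)+a(\alpha D(t))\,r_p(t),\qquad D(t)=\operatorname{Var}r_p(t).\tag4$$

Our proofs do not rely on (4).

**3.** Fix $0\le\theta<1$. Define positive constants $m_*,v_*,b,\kappa$ by

$$g(m_*)=m_*,\qquad a(v_*)=1,\qquad b=-\tfrac23a'(v_*),\qquad \kappa=\frac1{8v_*^2b}.\tag5$$

At $\theta=0$ they equal $1,\ 2/\pi,\ \pi/6,\ 3\pi/16$. Put

$$\alpha=\frac MN,\qquad\lambda=\frac{\alpha}{2v_*},\qquad x_*=\sqrt{\lambda/b},\qquad\Lambda=\frac{\kappa M^2}{N}=\frac{N\lambda^2}{2b}.\tag6$$

We consider the limit

$$M\to\infty,\qquad\alpha\to0,\qquad\Lambda/\ln M\to\gamma\in(0,\infty].\tag7$$

"With high probability" (w.h.p.) means with probability tending to 1.

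In suitable units each overlap will obey the equation

$$y(s)=y_0+\int_0^s(y^3-y)\,ds'+w(s),\qquad w(0)=0.\tag8$$

We assign to the *data* $(y_0,w)$ the *cost*

$$I=2y_0^2+\int\dot w^2\,ds.\tag9$$

For $\gamma<1$, let $T_\gamma$ be the infimum of the explosion times of (8) over all data with $I\le1/\gamma$.

Fix $\varepsilon_*>0$, sufficiently small in terms of $\theta$. The *depth of spontaneous recall* $\tau$ is the first layer at which $|m(t)\mp m_*e_q|\le\varepsilon_*$ for some $q$ and some sign.

**Theorem.** *Let $0\le\theta<1$. In the limit (7):*

(A) *If $\gamma\ge1$, then $(\ln\tau)/\Lambda\to1$ in probability.*

(B) *If $\gamma<1$, then $0<T_\gamma<\infty$ and $\lambda\tau\to T_\gamma$ in probability.*

(C) *W.h.p. $|m(t)\mp m_*e_q|\le\varepsilon_*$ for all $\tau\le t\le e^{cN}$, with the same $q$ and sign. Here $c=c(\theta,\varepsilon_*)>0$.*

(D) *For each $\varepsilon>0$ there is $C$ such that w.h.p., for all $\ln^2\alpha\le t\le\tau-\varepsilon/\alpha$, one has $\|m(t)\|_\infty\le C\sqrt\alpha$, and the empirical law of $\{\sqrt{\alpha/v_*}\,r_p(t)\}_p$ is within Lévy distance $\varepsilon$ of $N(0,1)$.*

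*For fixed load:*

(E) *For each $\varepsilon>0$ there is $\alpha_0>0$ such that, if $M/N\to\alpha\in(0,\alpha_0)$, then (C) holds and w.h.p. $|\ln\tau/(\kappa\alpha^2N)-1|\le\varepsilon$.*

The transition $\gamma=1$ lies at $M\sim\sqrt{N\ln N/2\kappa}$. By (D), the Gaussian picture of [4] survives until just before the recall.

Sections 4-8 derive (8), and section 9 finds when the barrier is crossed. Sections 10-12 show that exactly one pattern is then recalled. Unless stated otherwise, constants may depend on $\theta$, $\gamma$ and other fixed parameters, but not on $N,t,p$.

**4.** We begin with the noise. Put $m(0)=0$. Given the first $t$ layers, the vectors $\eta_i=S_i(t+1)\xi_i(t+1)\in\{-1,1\}^M$ are independent, with law $2^{-M}[1+g(\eta\cdot m(t))]$. Hence

$$m(t+1)=F(m(t))+\frac{\zeta(t+1)}{\sqrt N},\qquad F(m)=E\,\xi\,g(\xi\cdot m),\qquad\zeta(t+1)=\frac1{\sqrt N}\sum_i(\eta_i-F),\tag{10}$$

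where $\xi$ is uniform on the cube. Bessel's inequality gives $|F|\le1$. Since $g$ is odd, $E\eta^p\eta^q=0$ for $p\ne q$.

The law of $\eta$ is at most twice the uniform law, so $Ee^{h\cdot(\eta-F)}\le e^{C|h|^2}$. Thus every martingale $\Xi=\sum h_j\cdot(\eta_j-F)$ or $\Xi=\sum h_t\cdot\zeta(t)$, with predictable coefficients satisfying $\sum|h|^2\le\Sigma$, obeys

$$\Pr\{\sup|\Xi|\ge x\}\le2e^{-cx^2/\Sigma}.\tag{11}$$

Call an event *negligible* if its probability is $e^{-\omega\Lambda}$ with $\omega\to\infty$. For example, a probability $e^{-cM}$ is negligible. We work up to the horizon $H=Ne^{2\Lambda}=e^{O(\Lambda)}$. By (11), outside probability $e^{-\Lambda}$, for all $t\le H$,

$$\|\zeta(t+1)\|_\infty\le C\sqrt\Lambda,\qquad|F\cdot\zeta(t+1)|\le C|F|\sqrt\Lambda,\qquad\sum_{t\le t'\le t+1/\lambda}|F\cdot\zeta(t'+1)|=o(\sqrt N).\tag{12}$$

Here $F$ is evaluated on the preceding layer. For the last bound, sum the estimate $2e^{-c\varepsilon^2M}$ over the $2^{1+1/\lambda}=e^{o(M)}$ choices of signs.

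*Let $X=\sum c_t\zeta(t)$, where the $c_t$ are deterministic and $\sum c_t^2=1$. For fixed $u$ and $0<\varepsilon<1$, outside probability $e^{-cM}$,*

$$\big||X|^2/M-1\big|\le\varepsilon,\qquad\Big|\frac1M\sum_pe^{iuX_p}-e^{-u^2/2}\Big|\le\varepsilon,\tag{13}$$

*and all partial sums of $X$ have squared norm at most $2M$.*

To prove this, split $X$ into one-neuron terms $d_j=\sigma_j(\eta_j-F)$, with partial sums $X(j)$. We have $\sum\sigma_j^2=1$, $|\sigma_j|\le N^{-1/2}$ and $\sum_p|d_{j,p}^2-\sigma_j^2|\le3\sigma_j^2\sqrt M$. Now

$$|X(j)|^2=\sum_{l\le j}|d_l|^2+2\sum_{l\le j}X(l-1)\cdot d_l.$$

Stop the last martingale when $|X(j)|^2>2M$, and apply (11) with $\Sigma=O(M)$. This gives both assertions on norms. Next, consider

$$\exp\Big(\frac{u^2}{2}\sum_{l\le j}\sigma_l^2\Big)\sum_pe^{iuX_p(j)}.$$

By Taylor's formula this equals $M$, plus a martingale with $\Sigma=O(M)$, plus $O(\sqrt M+M/\sqrt N)$. This proves (13).

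We apply (13) to $e^{O(\Lambda)}$ sums only. So we may assume it for all of them with $\varepsilon=o(1)$, locally uniformly in $u$.

At zero temperature we also need to know that $m(t)$ has no arithmetic structure beyond the obvious one. Put $\Psi(u)=\sum_p\sin^2(um_p)$. *Outside a negligible event, every $m(t)$ with $1\le t\le H$ satisfies*

$$\Psi(u)\ge M/20\qquad\text{for }\sqrt N\le u\le\pi N/2-\sqrt N.\tag{14}$$

Indeed, let $\vartheta=2u/N$, so that $N\sin^2\vartheta\ge1$, and let $\phi_p=\cos\vartheta+iF_p\sin\vartheta$. Omit the index with $F_p^2>1/2$, if there is one. For the others, $|\phi_p|^2\le1-\frac12\sin^2\vartheta$. The martingale

$$\sum_p\phi_p^{N-j}\exp\Big(i\vartheta\sum_{l\le j}\eta_l^p\Big),\qquad0\le j\le N,$$

starts with modulus at most $e^{-1/4}M$. Its increments are linear in $\eta_j-F$, with $\Sigma\le\sum_{p,j}|\phi_p|^{2(N-j)}\sin^2\vartheta\le2M$. Hence, outside probability $e^{-cM}$, we have $\sum_p\cos(2um_p)\le0.8M$, that is, $\Psi(u)\ge M/10$. Since $|\Psi'|\le M$, a grid of $O(N)$ values of $u$ gives (14).

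**5.** We now extract the cubic term from $F$. For $\theta>0$, call every $m$ with $|m|\le2$ *regular*. For $\theta=0$, call $m$ regular if $\frac12\le|m|\le2$ and, for some $P\in[\sqrt N,\pi N]$,

$$Pm\in\pi\mathbb Z^M,\qquad\Psi(u)\ge\min(u^2/200,\ 20\ln N)\quad\text{on }[0,P/2].\tag{15}$$

*For regular $m$, with $Q=\sum_pm_p^4$, there are $A,B$ independent of $p$ such that*

$$F_p(m)=m_p\big[A+Bm_p^2+O(m_p^4)\big],\qquad A=a(|m|^2)+O(Q),\qquad B=-\tfrac23a'(|m|^2)+O(Q).\tag{16}$$

By (3), $F_p=\int_0^\infty f_p(u)\nu(u)\,du/u$, where $f_p(u)=\sin(um_p)\prod_{q\ne p}\cos(um_q)$. Put $\varphi(u)=\prod_q\cos(um_q)$. For all real $x$ we have $\sin x=(x+x^3/3)\cos x+O(|x|^5)$ and $\cos x=e^{-x^2/2}+O(x^4)$. Also, both $|\cos x|$ and $e^{-x^2/2}$ are at most $e^{-(\sin^2x)/2}$. Therefore

$$f_p=\big(um_p+\tfrac13u^3m_p^3\big)\varphi+O\big(|um_p|^5e^{-\Psi/2}\big),\qquad\varphi=e^{-u^2|m|^2/2}+O\big(u^4Qe^{-\Psi/2}\big).$$

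For $\theta>0$ all moments of $\nu$ are finite, and integration gives (16).

For $\theta=0$, the function $f_p$ is odd and $f_p(u+P)=\pm f_p(u)$, with a sign independent of $p$. Folding the integral onto $[0,P/2]$ replaces $\nu$ by

$$\frac{2u}\pi\sum_{j\in\mathbb Z}\frac{(\pm1)^j}{u+jP}=\frac2\pi+O(u^2/P^2).$$

Here $P^{-2}\le1/M\le16Q$. By (15), $\int_0^{P/2}(1+u^6)e^{-\Psi/2}du\le C$. So (16) follows again.

*There is $\delta_0>0$ such that $m(t)$ is regular whenever it satisfies (14) and lies within distance $\delta_0$ of $\sqrt{v_*/M}\,X$, with $X$ as in (13).*

Only $\theta=0$ needs a proof. Fix $R\ge2$ with $R^2M^2/N\ge6400\ln N$, as (7) allows. By (13), the vector $\sqrt{v_*/M}X$ has $\Psi\ge M/3$ on $[\sqrt M,R\sqrt M]$. The function $\sqrt{\Psi(u)}$ is $u$-Lipschitz in $m$. So for small $\delta_0$ the vector $m(t)$ has $\Psi\ge M/4$ on this interval, and $\frac12\le|m(t)|\le1$.

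For integers $k$ we have $\Psi(u)\ge\Psi(ku)/k^2$. This gives $\Psi\ge u^2/16$ on $[0,\sqrt M]$. Together with (14) it gives $\Psi\ge\alpha u^2/80$ on $[0,2\sqrt N]$. Thus $\Psi\ge80\ln N$ on $[\sqrt M,\pi N/2-\sqrt N]$.

The integers $Nm_p(t)$ have the parity of $N$. For even $N$ take $P=\pi N/2$, and (15) is proved. For odd $N$ take $P=\pi N$. The remaining interval is then covered by

$$\Psi(\pi N/2-u)=\sum_p\cos^2(um_p)\ge\max\{M-u^2|m|^2,\ \Psi(2u)/4\},\qquad0\le u\le\sqrt N.$$

For the first layer $|m(1)|^2\sim\alpha$. The same inequalities then give $\Psi\ge\min(\alpha u^2,M)/80$ on $[0,P/2]$, so $\sqrt{v_*}\,m(1)/|m(1)|$ is regular. At $\theta=0$ we replace $m(1)$ by this multiple, which changes no later layer.

**6.** Write $v_t=|m(t)|^2$, and let $A_t,B_t,Q_t$ be the quantities in (16) for $m(t)$. The function $\Phi(v)=va(v)^2$ is nondecreasing by (3). It satisfies $\Phi(v_*)=v_*$ and $\Phi'(v_*)<1$. For regular $m(t)$, equations (10), (12), (13) and (16) give

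$$v_{t+1}=\Phi(v_t)+\alpha+E_t,\qquad|E_t|\le o(\alpha)+\frac{2|F\cdot\zeta(t+1)|}{\sqrt N}+CQ_t\le C(\alpha+Q_t).\tag{17}$$

The fixed point $\bar v=v_*+O(\alpha)$ of $\Phi+\alpha$ satisfies $a(\bar v)=\sqrt{1-\alpha/\bar v}=1-\lambda+O(\alpha^2)$. So, for $v_t$ in a fixed neighbourhood of $v_*$,

$$\begin{gathered}|v_{t+1}-\bar v|\le(1-c)|v_t-\bar v|+|E_t|,\\|A_t-1+\lambda|\le C(|v_t-\bar v|+Q_t+\alpha^2),\qquad|B_t-b|\le C(|v_t-v_*|+Q_t).\end{gathered}\tag{18}$$

Put $t_0=1$ if $\theta=0$, and $t_0=\lceil\ln^2\alpha\rceil$ otherwise. Let $X^0=\sum_{t\le t_0}c_t\zeta(t)$, with $c_t$ proportional to $\theta^{t-1}$ and $\sum c_t^2=1$. *Then $\|m(t)\|_\infty\le C\sqrt\alpha$ for $t\le t_0$, and*

$$v_{t_0}=v_*+O(\alpha),\qquad m(t_0)=\sqrt{v_*/M}\,X^0+d,\qquad|d|=o(1),\quad\|d\|_\infty=o(\sqrt\alpha).\tag{19}$$

For $\theta=0$ this follows at once from (12) and (13).

For $\theta>0$, stop when $\|m\|_\infty$ exceeds $\alpha^{1/3}$. Until then $Q_t\le\alpha^{2/3}v_t$, and (12) gives

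$$v_{t+1}=(1+O(\alpha^{2/3}))\Phi(v_t)+(1+o(1))\alpha.$$

The ratio $\Phi(v)/v$ decreases from $\theta^{-2}$ to 1 on $[0,v_*]$. Hence $v_t\le\min(C^t\alpha,\,v_*+O(\alpha^{2/3}))$, and $v_t$ enters any fixed neighbourhood of $v_*$ in $O(|\ln\alpha|)$ steps. It follows that $A_t\to1/\theta$ uniformly for $t\le c|\ln\alpha|$, and that $A_t\ge1-O(\alpha^{2/3})$ throughout. With $\Pi_t=A_1\cdots A_{t-1}$, this yields $\sum_{t\le t_0}|\Pi_t^{-1}-\theta^{t-1}|\to0$.

Iterating (16), we find

$$\sqrt N\,m_p(t)/\Pi_t=\sum_{t'\le t}\big(1+O(t_0\alpha^{2/3})\big)\,\Pi_{t'}^{-1}\zeta_p(t').$$

This vector differs from $\sum_{t'\le t}\theta^{t'-1}\zeta(t')$ by $o(\sqrt\Lambda)$ in maximum norm and by $o(\sqrt M)$ in Euclidean norm. Comparing its two norms by (12) and (13), we get $\|m(t)\|_\infty\le C\sqrt{\Lambda/M}\le C'\sqrt\alpha$. So there is no stop, and $Q_t=O(\alpha)$. Now (18) gives $v_{t_0}=v_*+O(\alpha)$, and (19) follows.

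**7.** We pass to the slow time $s$, with $t=t_0+\lfloor s/\lambda\rfloor$, and put

$$y_p(s)=\frac{m_p(t)}{x_*},\qquad W_p(s)=\sqrt{\frac\lambda{2\Lambda}}\sum_{t_0<t'\le t}\zeta_p(t'),\qquad Y_p=\frac{X_p^0}{2\sqrt\Lambda}.\tag{20}$$

Then $W_p$ is the noise that drives $y_p$, and $y_p(0)=Y_p+o(1)$. In the definitions of $W$ and $Y$ we replace $\eta_i-F$ by fresh uniform vectors whenever $\|F\|_\infty>\alpha^{1/3}$. This will not happen while we use them to describe $y_p$.

*For $p\ne q$, the pairs $(Y_p,W_p)$ and $(Y_q,W_q)$ can be coupled with two independent copies of $(Z/(2\sqrt\Lambda),\ \mathsf B/\sqrt{2\Lambda})$, where $\mathsf B$ is a Brownian motion independent of $Z$. Outside a negligible event, the initial values and the increments on all windows of bounded length before the horizon differ by at most $\alpha^{1/9}$. The same holds for future increments, conditionally on any past.*

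Indeed, $(\eta^p,\eta^q)$ has law $\frac14(1+F_p\eta^p+F_q\eta^q)$. It can be made equal to a pair of independent fair signs outside probability $\alpha^{1/3}$. By Tusnády's lemma ([6], Lemma 4), a normalized sum of $N$ fair signs can be coupled with $Z$ to within $(2+Z^2/4)/\sqrt N$. So on each layer the difference between $\zeta_p$ and its Gaussian partner has conditional Laplace transform at most $\exp(C\alpha^{1/3}h^2)$ for $|h|\le c\sqrt N$.

Take a sum of these differences whose coefficients have bounded sum of squares. The exponential maximal inequality with $h=\alpha^{-1/6}\sqrt\Lambda$ shows that a deviation $\alpha^{1/8}\sqrt\Lambda$ is negligible. So is an oscillation $\alpha^{1/8}\sqrt\Lambda$ of $\mathsf B$ in time $\lambda$. This proves the claim.

By Schilder's theorem ([7], Theorem 5.2.3), the Gaussian data obey the large deviation principle in $\mathbb R\times C[0,T]$, with speed $\Lambda$ and good rate function (9). Below, the data of $p$ on a window of fixed length are the increments of $W_p$. We may add $Y_p$ if the window starts at 0. Distances are uniform.

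(L1) *The data of $p$ on a given window are farther than $\varepsilon$ from all data of cost at most $I$ with probability at most $e^{-(I-o(1))\Lambda}$. For two distinct indices and any two windows, the joint probability is bounded by the square.*

(L2) *Given the past, the data of $p$ are within $\varepsilon$ of prescribed data of cost $I$ with probability at least $e^{-(I+o(1))\Lambda}$. In a given set of at least $M/2$ indices, this happens for some $p$ with probability at least $(1-o(1))\mu/(1+\mu)$, where $\mu=Me^{-(I+o(1))\Lambda}$.*

Only the last assertion needs more than the coupling, and only for $\gamma<\infty$, since otherwise $M=e^{o(\Lambda)}$. Let $\mathsf p(r)$ be the Gaussian probability of the ball of radius $r$ around the prescribed data. We have $\mathsf p(\varepsilon/2)\ge e^{-C\Lambda}$ and $\Lambda\alpha^{1/9}\to0$. By the pigeonhole principle, some $r\in[\varepsilon/2,\varepsilon]$ satisfies $\mathsf p(r+\alpha^{1/9})\sim\mathsf p(r-\alpha^{1/9})$. For this ball the true one-index and two-index probabilities are asymptotic to $\mathsf p(r)$ and $\mathsf p(r)^2$. The second moment inequality finishes the proof.

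Call $p$ *$\varepsilon$-noisy* in window $j\ge1$ if $|W_p(s)-W_p(j-1)|>\varepsilon$ for some $s\in[j-1,j]$. Call it $\varepsilon$-noisy in window 0 if $|Y_p|>\varepsilon$.

(L3) *There is $\rho=\rho(\varepsilon)\in(0,\frac1{10})$ such that, outside a negligible event, any $e^{\rho\Lambda}$ consecutive windows before the horizon contain fewer than $k=\lceil Me^{-\rho\Lambda}+\alpha^{-1/2}\rceil=o(1/\alpha)$ noisy indices.*

Prescribe $k$ distinct indices, and a window and a sign for each. Stop each of the corresponding martingales when it exceeds $\varepsilon$, and add them. By (11), the sum exceeds $k\varepsilon$ with probability at most $2e^{-c\varepsilon^2k\Lambda}$. There are at most $H(2e^{1+2\rho\Lambda})^k$ prescriptions. Since $k\to\infty$, (L3) follows for small $\rho$.

**8.** Fix a large $K>\max_p|y_p(0)|$. Let $s_K$ be the first time at which $\max_p|y_p|\ge K$, and let $t_K$ be the corresponding layer.

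*Up to $s_K$ or the horizon, $m(t)$ is regular and $Q_t=o(\alpha)$. Moreover, every $y_p$ obeys (8) with $w=W_p$, up to an error $o(1)$ on windows of bounded length.*

The danger is that many overlaps might linger near the tops $y=\pm1$ of the barrier and change $A_t$. To exclude this, we also stop when $m(t)$ ceases to be regular or when $Q_t>\varepsilon_0\alpha$. The small constant $\varepsilon_0$ is chosen below.

Until the stop, $v_t=v_*+O(\alpha)$. By (12), (17) and (18), the sum of $|A_t-1+\lambda|$ over a unit window is at most $C\max Q_t/\alpha+o(1)$. So (16) gives, for $0\le s-s'\le1$,

$$\Big|y_p(s)-y_p(s')-\int_{s'}^s(y_p^3-y_p)-W_p(s)+W_p(s')\Big|\le\Big(C\max\frac{Q_t}\alpha+o(1)\Big)\sup_{[s',s]}|y_p|.\tag{21}$$

Suppose that $|y_p(j-1)|\le\frac14$ and that $p$ is not $\varepsilon$-noisy in window $j$, where $\varepsilon\le\varepsilon_1:=1/100$. The restoring rate $1-y^2$ is at least $8/9$ for $|y|\le\frac13$. So for small $\varepsilon_0$,

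$$\sup_{[j-1,j]}|y_p|\le1.1\,|y_p(j-1)|+3\varepsilon,\qquad|y_p(j)|\le\tfrac12|y_p(j-1)|+3\varepsilon\le\tfrac14.\tag{22}$$

Let $\rho=\rho(\varepsilon_1)$. We claim that, outside a negligible event,

$$\text{each interval of length }e^{\rho\Lambda/2}\text{ before the stop contains, for every }p,\text{ an integer }j\text{ with }|y_p(j)|\le\tfrac14.\tag{23}$$

In (8), push $y$ away from the nearer of $\pm1$ with $|\dot w|=\sqrt\rho/2$ for a unit time, and then set $\dot w=0$. This costs $\rho/4$. For some fixed integer $T$, the solution either reaches modulus $K+2$ by time $T$ or has $|y(T)|\le\frac18$. Choose $\varepsilon_0$ so small that, by (21) and Gronwall's lemma, $y_p$ follows this solution within $\frac18$ whenever $W_p$ follows $w$ within $\varepsilon_0$. The first alternative then forces the stop. By (L2), each window of length $T$ realizes the required push with conditional probability at least $e^{-\rho\Lambda/3}$. This proves (23).

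Now fix $\varepsilon\le\varepsilon_1$ and a time $s$ not later than the stop. Discard the indices that were $\varepsilon_1$-noisy in the last $e^{\rho\Lambda}$ windows, or $\varepsilon$-noisy in the last $\lceil1/\varepsilon\rceil+1$ windows. By (L3) we discard $o(1/\alpha)$ indices. By (22) and (23), all the others have $|y_p(s)|\le C\varepsilon$. Hence

$$Q_t\le C\varepsilon^2\alpha+o(1/\alpha)\,K^4\alpha^2.$$

As $\varepsilon$ is arbitrary, $Q_t=o(\alpha)$ uniformly.

It remains to check regularity. Define

$$G(t_0)=\sqrt{v_*/M}\,X^0,\qquad G(t+1)=(1-\lambda)G(t)+\zeta(t+1)/\sqrt N.$$

The squares of the coefficients of $G(t)$ sum to $(1+o(1))v_*/M$, so (13) applies after normalization. By (16),

$$|m(t+1)-G(t+1)|\le(1-\lambda)|m(t)-G(t)|+2|A_t-1+\lambda|+C\|m(t)\|_\infty\sqrt{Q_t}.$$

The last two terms sum to $o(1)$ over each unit window. Thus, uniformly up to and including the stop,

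$$|m(t)-G(t)|=o(1).\tag{24}$$

By section 5, $m(t)$ is regular. So neither auxiliary stop occurs, and the error in (21) is $o(1)$.

**9.** We now estimate $t_K$, following Freidlin and Wentzell [8]. Put $U(y)=2y^2-y^4$, so that $U(1)=1$. Along any solution of (8),

$$\dot w^2\ge\frac d{ds}U(y),\qquad\dot w^2\ge(y-y^3)^2+\frac12\frac d{ds}U(y).\tag{25}$$

Let $0<\ell_0<\ell<1$ and $I<U(\ell)-U(\ell_0)$. Suppose that $|y_p|$ completes a passage from $\ell_0$ to $\ell$ at time $s$, having stayed between these levels. For a large fixed $T$, the data of $p$ on $[\lceil s\rceil-T,\lceil s\rceil]\cap[0,\infty)$ are then bounded away from all data of cost at most $I$. If the passage fits in this window, this follows from Gronwall's lemma and the first inequality in (25). Otherwise it follows from the second. Since $2y_0^2\ge U(y_0)$, the same holds, with $Y_p$ included, when $|y_p|$ starts above $\ell_0$ at time 0.

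*Lower bounds.* Let $\gamma>1$, and take $\max(1/\gamma,1-\varepsilon)<I<1$. By (L1),

$$\Pr\{t_K\le e^{(1-\varepsilon)\Lambda}\}\le CM\big(1+\lambda e^{(1-\varepsilon)\Lambda}\big)e^{-(I-o(1))\Lambda}+e^{-c\Lambda}.$$

This tends to zero because $M\lambda=O(\Lambda)$.

Let $\gamma\le1$. By (L1), w.h.p. the data of all $M$ indices on $[0,T]$ are within $o(1)$ of data of cost at most $1/\gamma$. Such data have $|y_0|\le\gamma^{-1/2}$ and $|w(s)|\le\sqrt{s/\gamma}$. So $s_K\ge c$, and $T_\gamma>0$ when $\gamma<1$. For $\gamma=1$ this gives $\ln t_K\ge(1-o(1))\Lambda$, since $\ln(1/\lambda)\sim\ln M$.

For $\gamma<1$, a solution that has reached modulus $K-1$ explodes within a further time $K^{-2}$ if we set $\dot w=0$. Hence $s_K\ge T_\gamma-K^{-2}$ w.h.p.

*Upper bounds.* Follow $\dot y=y-y^3$ from near 0 to near 1, add short pushes at both ends, and then set $\dot w=0$. This gives an exploding solution with $y_0=0$ and cost at most $1+\varepsilon$. In particular $T_\gamma<\infty$ for $\gamma<1$. By comparison, the same $w$ works for every $y_0\ge0$, and $-w$ works for every $y_0\le0$.

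Let $\gamma\ge1$. At any time at least $M/2$ overlaps have a common sign. By (L2), each window of a suitable fixed length contains such a push with conditional probability at least $cMe^{-(1+2\varepsilon)\Lambda}$. So w.h.p. $s_K\le e^{(1+3\varepsilon)\Lambda}/M$, and $t_K\le e^{(1+3\varepsilon)\Lambda}$.

Let $\gamma<1$. Take admissible data that explode before $T_\gamma+\varepsilon$, and multiply them by a factor slightly below 1. The cost is now less than $1/\gamma$, and the solution still passes modulus $K+2$ before $T_\gamma+\varepsilon$. In (L2) we have $\mu\to\infty$, so $s_K\le T_\gamma+\varepsilon$ w.h.p.

We have proved that, w.h.p.,

$$\ln t_K\sim\Lambda\quad(\gamma\ge1),\qquad T_\gamma-K^{-2}\le s_K\le T_\gamma+o(1)\quad(\gamma<1).\tag{26}$$

Let $\mathcal A=\{p:|y_p(s_K)|>1\}$. For $\gamma<\infty$, statements (L3), (22) and (23) give $|\mathcal A|\le M^{1-c}$.

For $\gamma=\infty$, the set $\mathcal A$ is w.h.p. a single index. Indeed, all $|y_p(0)|$ are below $\frac14$ outside probability $e^{-c\Lambda}$. By (23), two members of $\mathcal A$ would both have passed from $\frac14$ to $0.9$ during the last $e^{\rho\Lambda}$ windows. Since $U(0.9)-U(\frac14)>0.8$, the probability of this before layer $e^{1.1\Lambda}$ is at most $M^2e^{(1.1+\rho-1.6+o(1))\Lambda}$, by (L1).

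**10.** We next follow $x_t=\|m(t)\|_\infty$ from $Kx_*$ up to a small fixed level $\delta$. In this section the constants do not depend on $K$ or $\delta$.

Put $n=\lceil4/(\lambda K^2)\rceil$. Consider the noise $N^{-1/2}\sum\zeta$ accumulated over any interval within $(t_K,t_K+n]$. By (11) and (13), applied after the stopping time $t_K$, it has maximum norm at most $Cx_*/K$ and Euclidean norm at most $C/K$, outside probability $e^{-\Lambda}$.

We run the process until $x_t\ge\delta$ or $t=t_K+n$, provided that

$$\text{at most one }p\in\mathcal A\text{ has }|y_p|>2\Lambda^3.\tag{27}$$

We prove by induction that, for large $K$ and small $\delta$, the vector $m(t)$ stays regular and

$$\sum_t|A_t-1|\le10^{-3},\qquad|B_t/b-1|\le10^{-3}.\tag{28}$$

Assume this on the preceding layers, and let $Kx_*\le x\le\delta$. In (10) and (16), the linear part changes a coordinate by at most one per cent in total. The noise changes it by $O(x/K^2)$. The cubic part pushes it outwards. This has three consequences.

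(a) A coordinate of modulus at least $x/10$ keeps its sign and at least $0.9$ of its modulus.

(b) A coordinate of modulus at least $x$ gains at least $0.95\,b(0.9x)^3$ per layer from the cubic part. So it reaches $2x$ within $3/(bx^2)$ layers, unless the run ends first. Summing over doublings, the run ends within $4/(bx^2)$ layers, and $\sum_tx_t^4\le C\delta^2$.

(c) If $x_t\ge x$, a coordinate of modulus at most $x/10$ stays below $x/5$. Indeed, its remaining cubic gain is at most $4.4x/125$. Likewise $|y_p|\le2$ for $p\notin\mathcal A$.

If $\gamma<\infty$, then $|\mathcal A|\,\alpha\Lambda^{12}\to0$. If $\gamma=\infty$, then $|\mathcal A|=1$. In both cases (27) and (c) give

$$Q_t\le x_t^4+C\alpha,\qquad\sum_{p\in\mathcal A}m_p^2\le x_t^2+o(1).$$

Now (17) and (18) give $|v_t-v_*|\le C(\alpha+\delta^4)$. They also bound both quantities in (28) by $C(K^{-2}+\delta^2)$. Treating the coordinates in $\mathcal A$ and outside it separately, we find $|m(t)-m(t_K)|\le C(\delta+1/K)$. By (24) and section 5, $m(t)$ is regular. This closes the induction.

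For $\gamma=\infty$, condition (27) is automatic. For $\gamma<\infty$, many overlaps may be beyond the barrier at once, and we must rule out a tie.

**11.** Let $\gamma<\infty$, so that $\Lambda\asymp\ln M$ and $\lambda=M^{-1+o(1)}$. Restart the slow time when $\max_p|y_p|$ first reaches $\Lambda$. Let $s_2\le4\Lambda^{-2}$ be the time at which it first reaches $\Lambda^3$. *We show that, w.h.p., all but one of the $|y_p(s_2)|$ are $O(\Lambda^{11/4})$.* By (c), they then stay below $\Lambda^3/5$, and (27) holds to the end of the run.

Up to $s_2$, condition (27) holds and $Q_t=O(\alpha)$. Hence $A_t=1+O(\lambda)$ and $B_t=b+O(\lambda)$. The one-layer increments of $W_p$ and $y_p$ are $O(\sqrt\lambda)$ by (12). By (c), we need only consider indices with $|y_p(0)|\ge\Lambda/10$. By (a), these keep their signs and have modulus at least $c\Lambda$. We take them positive to simplify notation.

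Let $\Pi=1+O(\Lambda^{-2})$ be the product of the $A_t$ since the restart, and put $z_p=\Pi^2/y_p^2$. By (16) and Taylor's formula, the increment of $z_p$ in one layer is

$$-\frac{2\lambda\Pi^2B_t}{bA_t}-\frac{2\Pi^2}{A_ty_p^3}\,\Delta W_p+O\big(\lambda^2y_p^2+\lambda y_p^{-4}\big).$$

The first term does not depend on $p$. Summing, we obtain

$$z_p(s)=z_p(0)-\Gamma(s)-\sum\frac{2\Pi^2}{A_ty_p^3}\,\Delta W_p+O(\Lambda^{-6}),\qquad\Gamma(s)=2s+O(\Lambda^{-4}).\tag{29}$$

By (11), sums of $\Delta W_p$ over a time $4\Lambda^{-2}$, with predictable coefficients bounded by $h$, are w.h.p. $O(h/\Lambda)$ for all $p$ at once. So the martingales in (29) are $O(\Lambda^{-4})$.

Let $\mathcal C=\{p:z_p(0)\le\Lambda^{-2}+C_1\Lambda^{-4}\}$, with $C_1$ large. Comparison with the initial leader shows that $z_p(s_2)\ge\Lambda^{-4}$ outside $\mathcal C$. For $p\in\mathcal C$ we have $z_p(s)=\Lambda^{-2}-2s+O(\Lambda^{-4})$. In particular $2s_2=\Lambda^{-2}+O(\Lambda^{-4})$, and

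$$\Pi^2A_t^{-1}y_p^{-3}=(\Lambda^{-2}-2s)_+^{3/2}+O(\Lambda^{-5}).$$

We apply the martingale bound once more, to the difference of the coefficients. For $p\in\mathcal C$ this gives

$$z_p(s_2)=z_p(0)+V_p-\Gamma(s_2)+O(\Lambda^{-6}),\qquad V_p=-2\sum_{s\ge0}(\Lambda^{-2}-2s)_+^{3/2}\,\Delta W_p.\tag{30}$$

The vector $V$ is a sum of the $\zeta(t)$ with deterministic coefficients. The sum of their squares is $\sigma^2\sim\Lambda^{-9}/4$.

Condition on the past at the restart. For $z\in\mathbb R^{\mathcal C}$ put

$$L=\Lambda/\sigma,\qquad\omega_p(z)=\frac{e^{-Lz_p}}{\sum_{q\in\mathcal C}e^{-Lz_q}},\qquad\chi(z)=1-\sum_p\omega_p(z)^2.$$

If the two smallest coordinates of $z$ differ by at most $1/L$, then $\chi\ge1-\max_p\omega_p\ge\frac14$. For a standard Gaussian vector $\mathbf Z$, integration by parts gives

$$\Lambda\,E\chi(z+\sigma\mathbf Z)=-E\sum_pZ_p\,\omega_p(z+\sigma\mathbf Z)\le\sqrt{2\ln M}.$$

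Now replace the one-neuron terms of $V$ by Gaussian ones, one at a time, starting from the last. For $j\le3$, the absolute values of the derivatives of $\chi$ of order $j$ sum to $O(L^j)$. The conditional covariance of $\eta-F$ differs from the identity by entries $|F_pF_q|\le\alpha^{2/3}$. Each one-neuron coefficient is at most $\sigma/\sqrt N$. By Taylor's formula, therefore,

$$E\chi(z(0)+V)\le\frac{\sqrt{2\ln M}}\Lambda+C\Lambda^2\alpha^{2/3}+\frac{C\Lambda^3\ln^{3/2}M}{\sqrt N}\to0.$$

So w.h.p. the two smallest values of $z_p(0)+V_p$ differ by at least $1/L\asymp\Lambda^{-11/2}$. This exceeds the error in (30). Since all $z_p(s_2)$ are positive, all but one of them are at least $c\Lambda^{-11/2}$, as required.

**12.** We have shown, for every $\gamma$, that w.h.p. some layer not later than $t_K+n$ has the following form. One overlap, say $m_q=x>0$, lies in $[\delta,2\delta]$. The others form a vector $m^\perp$ with $\|m^\perp\|_\infty=o(1)$ and $v=|m^\perp|^2\in[v_*/2,1]$.

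Put $g_v(x)=Eg(x+\sqrt vZ)$. The central limit theorem gives $F_q=g_v(x)+o(1)$. We also have $F^\perp=g_v'(x)m^\perp+o(1)$ in Euclidean norm. For $\theta>0$ this follows from $F_p=m_pEg'(x+\xi\cdot m^\perp)+O(m_p^2)$. For $\theta=0$, approximate the sign by $\tanh(\cdot/\varepsilon)$, and bound the error by Bessel's inequality and the central limit theorem. The noise of one layer has norm $O(\sqrt\alpha)$. So for any fixed number of layers, $(x,v)$ follows within $o(1)$ the map

$$(x,v)\mapsto\big(g_v(x),\ v\,g_v'(x)^2\big).\tag{31}$$

This is the system of [2-4], written with $v=\alpha D$, at $\alpha=0$.

Every orbit of (31) with $x,v>0$ converges to $(m_*,0)$. Indeed, $g_v$ is strictly concave on $x>0$. So each step multiplies $x/\sqrt v$ by $g_v(x)/(xg_v'(x))>1$. The orbit is bounded and stays in a region $v\le Cx^2$. There $g_v(x)\ge\min(x,c)$, because $\theta<1$, so $x$ is bounded below. If $x/\sqrt v$ stayed bounded, the orbit would lie in a compact subset of the open quadrant, on which the multiplier exceeds $1+c$. This is impossible. Hence $v\to0$, and then $x\to m_*$.

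By compactness of the set of starting points, the orbit enters the open $\varepsilon_*/2$-neighbourhood of the retrieval state in a bounded number of steps. Before $t_K$ all overlaps are $O(\sqrt\alpha)$. Consequently, w.h.p.,

$$t_K\le\tau\le t_K+\frac4{\lambda K^2}+O(1).$$

Since $K$ is arbitrarily large, (26) gives (A) and (B), while (13) and (24) give (D).

For (C), Bessel's inequality yields

$$|F(m_*e_q+h)-m_*e_q|\le\big\|g(m_*\xi_q+\xi\cdot h)-g(m_*\xi_q)\big\|_{L^2}\le g'(m_*)|h|+C|h|^2.$$

Here $g'(m_*)<1$, and it equals 0 at $\theta=0$. So leaving the $\varepsilon_*$-ball requires $|\zeta|\ge c\varepsilon_*\sqrt N$. By (11) and a net on the unit sphere, this has probability at most $2\cdot5^Me^{-c'\varepsilon_*^2N}$ per layer. This proves (C).

Finally, when $\gamma=\infty$, all the exceptional events used for (A) and (C) have total probability at most $e^{-c\Lambda}$, which is eventually below $1/N$. Suppose that (E) were false. Then there would be loads $\alpha_j\to0$, each with arbitrarily large widths at which the failure probability exceeds $1/N$. Choosing these widths large enough produces a sequence satisfying (7) with $\gamma=\infty$. This contradiction completes the proof.

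**13.** The solutions [2-4] take $N\to\infty$ at fixed depth, where an input without a main overlap never acquires one. The theorem locates the depth at which this description fails and identifies the state that replaces it.

The closest earlier work known to us concerns independent component analysis. Equation (10) is a fixed-point iteration for that problem, with a fresh sample at each step. For an on-line rule with one non-Gaussian source, Rattray [5] obtained a quartic potential from a formal diffusion approximation and read off a Kramers escape time. The idea that noise stabilizes the uninformative state against a cubic drift is his. Finitely many sources are treated in [9], and a deterministic scaling limit in [10]. The rigorous analyses [11, 12] give recovery in polynomial time for sufficiently small steps. In the present problem the barrier has to be crossed, the number of competing directions diverges, and $g$ may be discontinuous. The transition at $\gamma=1$ comes from the balance between this number and the height of the barrier. The smoothing and replacement argument of section 11 is in the spirit of [13, 14].

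We have not treated $M=o(\sqrt{N\ln N})$. At fixed load, statement (E) gives the exponent only to leading order as $\alpha\to0$.
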